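# Non-Hermiticity and the Number of Complexity Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $(3N^2-N)$-parameter family of complex Gaussian matrices whose eigenvalue statistics Shukla proposed to describe by one complexity parameter. For each fixed $N\ge3$ and almost every ensemble, the mean eigenvalue density alone determines the ensemble within the family, up to permutation, transposition and diagonal similarity. The least number of continuous parameters that can describe this density is exactly $3N^2-2N+1$. For independent circular entries we prove an analogous result for the joint eigenvalue law, with $N^2-N+1$ parameters. An example shows that exceptional ensembles exist for $N\ge4$.

---

Random non-Hermitian matrices model chaotic scattering, asymmetric neural networks and the depinning of flux lines [1]. In a realistic model each matrix element has its own variance. One would like to know how much of this detail survives in the spectrum.

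Shukla [2] proposed that, for a large Gaussian family, the joint eigenvalue density depends on the variances and covariances through a single parameter $Y$. Later work [3] supplements $Y$ by constants of the evolution. We determine the best possible reduction of this kind at finite $N$. There is none beyond the obvious symmetries, and this is already visible in the mean density.

The closest results known to us concern other settings. Hayase [4] showed that the free-probability spectral laws of two Hermitian models identify their parameters up to rotations. Fukushima, Tanida and Yano [5] showed that Dyson's $2\times2$ eigenvalue process ceases to be Markov when the off-diagonal variance is changed. A generic deterministic matrix is fixed by its principal minors up to diagonal similarity and transposition [6].

Our method starts from an integral over eigenvalue–eigenvector pairs, as in Fyodorov's Kac–Rice approach [7]. We read the parameters from stationary-phase coefficients at isolated critical points, an idea borrowed from semiclassical inverse spectral theory [8]. The critical values give the diagonal variances. Double poles of the first correction give a plane conic for each pair of indices, and its simple poles give the rest.

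Following [2], we consider $N\times N$ matrices with entries $H_{kl}=H_{kl;1}+iH_{kl;2}$ and density $Ce^{-Q(H)}$, where

$$Q(H)=\sum_{s=1}^2\sum_{k,l}\left(y_{kl;s}H_{kl;s}^2+x_{kl;s}H_{kl;s}H_{lk;s}\right).\tag{1}$$

Without loss of generality $x_{kl;s}=x_{lk;s}$ and $x_{kk;s}=0$. The positive definite forms $Q$ make up an open convex cone $\mathcal P$ of dimension $3N^2-N$. Let $R_1(z)$ be the mean eigenvalue density at $z=z_1+iz_2$.

Three operations preserve both $\mathcal P$ and the eigenvalues: permuting the indices, transposing, and $H\mapsto\Lambda H\Lambda^{-1}$ with $\Lambda$ diagonal and $\Lambda^2$ real. Ensembles related by these operations are called *equivalent*. A positive $\Lambda$ takes any ensemble to a unique *normalized* one, with $y_{1k;1}=1$ for $k\ge2$. This leaves

$$D=3N^2-2N+1$$

parameters. We call the ensemble *generic* if they are algebraically independent over $\mathbb Q$. The choice of the index 1 is immaterial, since different normalizations are rational functions of each other. Almost every ensemble is generic.

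**Theorem 1.** *Let $N\ge3$.*

*(a) Two generic ensembles with the same $R_1$ are equivalent.*

*(b) For Lebesgue-almost every $Q\in\mathcal P$, every $Q'\in\mathcal P$ with the same $R_1$ on some open disc is equivalent to $Q$.*

*(c) If, on a nonempty open subset of $\mathcal P$, the density $R_1$ depends on $Q$ only through a continuous map into $\mathbb R^m$, then $m\ge D$. The normalized parameters attain this bound.*

In particular, for almost every ensemble, $R_1$ determines all the higher correlators.

We first turn $R_1$ into a density of states for $Q$. Let

$$\mathcal M_z=\{(H,[u])\in M_N(\mathbb C)\times\mathbb{CP}^{N-1}:Hu=zu\}.$$

This is a smooth manifold on which $Q$ is proper. The holomorphic map $(z,H,[u])\mapsto z+H$ on $\mathbb C\times\mathcal M_0$ is generically $N$-to-one and commutes with translations. It pulls Lebesgue measure back to $d^2z\,d\mu$, where $\mu$ is a smooth density on $\mathcal M_0$, homogeneous of degree $2N^2-2$ in $H$. Thus $R_1(z)=C\int e^{-Q(z+H)}d\mu$, which is real analytic in $(z,Q)$. If $\mu_z$ is the translate of $\mu$ to $\mathcal M_z$, then

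$$R_1(rz)=C\,r^{2N^2-2}\int_{\mathcal M_z}e^{-r^2Q}\,d\mu_z,\qquad r>0.\tag{2}$$

By uniqueness of Laplace transforms, $R_1$ determines the image $\nu_z$ of $C\mu_z$ under $Q$. The measure $\nu_z$ is smooth away from the critical values of $Q$ on $\mathcal M_z$.

To describe the critical points for $z\ne0$, put $Z_{lk}=\partial Q/\partial H_{kl}$ (a Wirtinger derivative). Lagrange's rule for $Q-2\,\mathrm{Re}\,v^T(H-z)u$ gives

$$Z=uv^T\neq0,\qquad HZ=ZH=zZ.\tag{3}$$

Call the real coordinates $(kl;s)$ and $(lk;s)$ a *block*. Each block of $Z$ is an invertible linear function of the same block of $H$. Expressing $H$ through $Z$ in $\mathrm{Re}\,(HZ-ZH)_{jj}=0$ gives

$$\sum_{k\ne j}\sum_s \mathrm{Var}(H_{jk;s})\,Z_{kj;s}^2=\sum_{k\ne j}\sum_s \mathrm{Var}(H_{kj;s})\,Z_{jk;s}^2.\tag{4}$$

Hence $u$ and $v$ have the same support $I$. The case $I=\{j\}$ is the *diagonal* critical point $(zE_{jj},[e_j])$, with value

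$$q_j(z)=y_{jj;1}z_1^2+y_{jj;2}z_2^2=a_j|z|^2+b_j\,\mathrm{Re}\,z^2 .$$

No other critical point can imitate such a value.

**Lemma 1.** *Let $Q$ be generic and $\alpha,\beta>0$. The set of $z$ for which $\alpha z_1^2+\beta z_2^2$ is the value of $Q$ at a non-diagonal critical point has empty interior.*

*Proof.* After a diagonal similarity, all parameters of $Q$ are algebraically independent. The set of $Q$ violating the conclusion for some $\alpha,\beta$ is semialgebraic over $\mathbb Q$, so it suffices to show that it has empty interior.

Suppose otherwise. Semialgebraic choice and generic analyticity [9] give an analytic family of critical points, on a product of balls in $(Q,z)$, with $|I|\ge2$ and value

$$\Phi=\alpha(Q)z_1^2+\beta(Q)z_2^2 .$$

We shrink the balls freely. In particular $z_1z_2\ne0$, and each analytic quantity used below vanishes either everywhere or nowhere. Criticality gives

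$$\frac{\partial\Phi}{\partial y_{kl;s}}=H_{kl;s}^2,\qquad \frac{\partial\Phi}{\partial x_{kl;s}}=2H_{kl;s}H_{lk;s},\qquad \mathrm{tr}\,Z=\partial_z\Phi=\alpha z_1-i\beta z_2.\tag{5}$$

Call a function of $z$ *pure* if it is a linear combination of $z_1^2$ and $z_2^2$. By (5), the product of any two coordinates of $H$ or $Z$ from one block is pure.

*Step 1: the diagonal of $Z$.* The real parts of $(HZ)_{jj}=zZ_{jj}$ and $(Z^2)_{jj}=(\mathrm{tr}\,Z)Z_{jj}$ are sums of such products. So both

$$z_1Z_{jj;1}-z_2Z_{jj;2}\quad\text{and}\quad\alpha z_1Z_{jj;1}+\beta z_2Z_{jj;2}$$

are pure, and hence so is each $z_sZ_{jj;s}$. Since $Z_{jj;s}^2$ is also pure, $Z_{jj;s}=c_{js}(Q)z_s$. By (5), $\alpha$ is then independent of every $y_{jj;2}$, and $\beta$ of every $y_{jj;1}$.

*Step 2: the moduli of $u$.* The rank-one matrix $(|Z_{jk}|^2)$ has the form $z_1^2M_1+z_2^2M_2$. Both $M_s$ are nonzero because $\sum_jc_{js}\neq0$. They span a pencil of matrices of rank at most one, so they share their column space or their row space. Transposing if necessary, assume they share the column space, which is spanned by $(|u_j|^2)_j$.

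By (5), $M_1$ is expressed through derivatives of $\alpha$ and does not depend on the $y_{jj;2}$. Likewise $M_2$ does not depend on the $y_{jj;1}$. Hence the ratios $|u_j/u_k|$, for $j,k\in I$, are independent of $z$ and of all diagonal parameters.

*Step 3: the phases of $u$.* Join distinct $j,k\in I$ if $\mathrm{Im}(Z_{jj}Z_{kk})$, a multiple of $z_1z_2$, is nonzero. We claim that $u_j/u_k$ is then real or imaginary.

If $f^2$, $fg$ and $g^2$ are pure, unique factorization makes $f$ and $g$ proportional. So block $s$ of the pair $(Z_{jk},Z_{kj})$ is a fixed vector times $\sqrt{p_s}$, with $p_s$ pure. The imaginary part of

$$Z_{jk}Z_{kj}=Z_{jj}Z_{kk}$$

gives $p_1p_2\propto z_1^2z_2^2$. Thus $Z_{jk}$ and $Z_{kj}$ are linear forms in $(z_1,z_2)$, each coefficient being real or imaginary. It follows that $Z_{jk}$ is proportional to $Z_{kk}$ or to $Z_{jj}$.

In the second case Step 2 gives $|Z_{jj}|\propto|Z_{kk}|$, so $Z_{jj}$ is a real multiple of $Z_{kk}$ or of $\bar Z_{kk}$. The latter is excluded because $j,k$ are joined. In both cases, therefore, $Z_{jk}\propto Z_{kk}$. Comparing coefficients in $Z_{jk}=(u_j/u_k)Z_{kk}$ proves the claim.

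*Step 4: a dimension count.* Let $n$ be the number of nonzero $c_{js}$. Vary only the corresponding $n$ parameters $y_{jj;s}$, with $z$ fixed. The matrix $Z$ determines $[u]$ and the off-diagonal part of $H$. It then determines $H_{jj}$ for $j\in I$ through $Hu=zu$, and hence the varied parameters. So $Z$ sweeps out a set of dimension $n$.

If the graph of Step 3 is connected, $[u]$ is constant and $Z$ is determined by its diagonal. Equation (4) equates a positive definite form in $Z_{jj}$ to one in the other diagonal entries. The dimension is then at most $n-1$, a contradiction.

Otherwise $I=I'\sqcup I''$, where $Z_{jj}\in\mathbb Re^{i\phi}$ on $I'$ and $Z_{jj}\in\mathbb Re^{-i\phi}$ on $I''$. As $\mathrm{tr}\,Z$ is neither real nor imaginary, $\phi\notin\frac\pi2\mathbb Z$. So $n=2|I|$, both parts are cliques, and $[u]$ depends on a single angle $\psi$. For fixed $\phi,\psi$, equation (4) is a nontrivial constraint on the $|I|$ real amplitudes. The dimension is at most $|I|+1<n$, again a contradiction. ∎

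The expansion at a diagonal critical point involves the following quantities. For $j\ne k$ let $w_{jk}=H_{jk}H_{kj}$ and

$$P_s=\begin{pmatrix}y_{jk;s}&x_{jk;s}\\x_{jk;s}&y_{kj;s}\end{pmatrix},\quad A=\frac{P_1+P_2}2,\quad B=\frac{P_1-P_2}2,\quad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Subtract $\kappa w_{jk}+\tilde\kappa\bar w_{jk}$ from this pair's part of $Q$. In the variables $(H_{jk},H_{kj},\bar H_{jk},\bar H_{kj})$, the resulting Hessian is

$$\mathsf M=\begin{pmatrix}B-\kappa J&A\\A&B-\tilde\kappa J\end{pmatrix},\qquad\text{and we put}\quad \Delta_{jk}=\frac{\det\mathsf M(\kappa,\tilde\kappa)}{\det\mathsf M(0,0)}.\tag{6}$$

Near the origin, $\mathbb E\,e^{\kappa w_{jk}+\tilde\kappa\bar w_{jk}}=\Delta_{jk}^{-1/2}$. Write $\langle\cdot\rangle$ for Wick's rule with covariance $\mathsf M^{-1}$, and put $n_{jk}=\Delta_{jk}\langle H_{jk}^2\rangle$. This cofactor is a real polynomial of degree at most two in $\tilde\kappa$ alone.

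The polynomial $\Delta_{jk}$ is symmetric and has degree at most two in each variable. It therefore defines a *conic* in the plane with coordinates $(\kappa+\tilde\kappa,\kappa\tilde\kappa)$. Its constant term is 1, and it has five further coefficients.

**Lemma 2.** *Let $Q$ be generic.*

*(i) After the rescaling $(H_{jk},H_{kj})\mapsto(cH_{jk},c^{-1}H_{kj})$ that makes $y_{jk;1}=1$, the parameters of the pair are algebraic over the coefficients of $\Delta_{jk}$. The diagonal parameters and the five coefficients of all the conics are algebraically independent.*

*(ii) The discriminant of $\Delta_{jk}$ in $\kappa$ is $4n_{jk}n_{kj}$. The $n_{jk}$, over all ordered pairs, are pairwise coprime quadratics with $n_{jk}(0)\ne0$.*

*(iii) Among all positive definite $P_1,P_2$, the given ones are determined by $\Delta_{jk}$, $n_{jk}$ and $n_{kj}$.*

*Proof.* (i) We have $\Delta_{jk}(\kappa,\kappa)\propto\det(P_1-\kappa J)\det(P_2+\kappa J)$. Its roots fix $x_{jk;s}$ and $y_{jk;s}y_{kj;s}$ up to finitely many choices. The conic also determines

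$$\mathbb E(\mathrm{Im}\,w_{jk})^2=\frac{y_{jk;1}y_{kj;2}+y_{jk;2}y_{kj;1}+2x_{jk;1}x_{jk;2}}{4\det P_1\det P_2}.$$

So $y_{jk;1}y_{kj;2}$ is algebraic over its coefficients too. This proves the first assertion, and the second follows by counting transcendence degrees.

(ii) The upper left block of $\mathsf M^{-1}$ is $(\Omega-\kappa J)^{-1}$, where

$$\Omega=B-A(B-\tilde\kappa J)^{-1}A=B+\tilde\kappa^{-1}AJA+O(\tilde\kappa^{-2}).\tag{7}$$

Thus $\Delta_{jk}=c(\tilde\kappa)\,[\Omega_{11}\Omega_{22}-(\Omega_{12}-\kappa)^2]$ with $n_{jk}=c\,\Omega_{22}$ and $n_{kj}=c\,\Omega_{11}$. This gives the discriminant. Its roots correspond to the common tangents of the conic and the fixed parabola $\kappa=\tilde\kappa$. For independent generic conics there are four such roots each, all distinct and nonzero.

(iii) Since $\langle w_{jk}\rangle=-\frac12\partial_\kappa\log\Delta_{jk}$, the data determine $\Omega$, hence $B$ and $AJA$. The entries of $AJA$ are $2A_{11}A_{12}$, $2A_{22}A_{12}$ and $A_{11}A_{22}+A_{12}^2$, and its determinant is $-(\det A)^2$. As $A$ is positive definite and $A_{12}\ne0$, these determine $A$. ∎

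We now expand at $zE_{11}$, with $|z|=1$. Let $\mathbf r^T$ and $\mathbf c$ be the off-diagonal parts of the first row and column, and $K$ the remaining submatrix. These are local coordinates on $\mathcal M_z$, in which

$$H_{11}=z-\Sigma,\qquad \Sigma=\sum_{n\ge2}\frac{\Sigma_n}{z^{n-1}},\qquad \Sigma_n=\mathbf r^TK^{n-2}\mathbf c,$$

and $d\mu_z=|1-\partial_z\Sigma|^2\,d\mathbf r\,d\mathbf c\,dK$. Put

$$\omega=\bar z/z,\qquad \kappa=b_1+a_1\omega,\qquad\tilde\kappa=b_1+a_1/\omega.$$

Then $q_1(z-\Sigma)=q_1(z)-\kappa z\Sigma-\tilde\kappa\,\overline{z\Sigma}+q_1(\Sigma)$. So the Hessian is given by (6) on the pairs $\{1,k\}$ and is unchanged on $K$. We extend $\langle\cdot\rangle$ to all entries accordingly.

Let $Q$ be generic and exclude finitely many $z$ on the circle. The Hessian is then nondegenerate, and by Lemma 1 no other critical point has the value $q_1(z)$. There are finitely many critical values [9], so we can take a smooth cutoff $\chi$ that equals 1 near $q_1(z)$ and excludes the others. Stationary phase [10, Theorem 7.7.5] gives, as $t\to+\infty$,

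$$\int\chi(E)e^{itE}d\nu_z(E)=c_z\,t^{1-N^2}e^{itq_1(z)}\Big(1+\frac{iG_1(\omega)}t+O(t^{-2})\Big),\tag{8}$$

with $c_z\ne0$ and

$$G_1=\Big\langle\frac12\Big(\frac{\kappa\Sigma_3}z+\frac{\tilde\kappa\bar\Sigma_3}{\bar z}\Big)^2+\omega(\kappa\Sigma_4+\Sigma_2)+\omega^{-1}(\tilde\kappa\bar\Sigma_4+\bar\Sigma_2)-q_1(\Sigma_2/z)\Big\rangle.\tag{9}$$

This is a rational function of $\omega$. We define $G_j$ in the same way at each index $j$.

Write $\tau_{jkl}=H_{jk}H_{kl}H_{lj}+H_{jl}H_{lk}H_{kj}$. Then

$$\Sigma_2=\sum_kw_{1k},\qquad \Sigma_3=\sum_kw_{1k}H_{kk}+\sum_{k<l}\tau_{1kl},\qquad\langle\Sigma_4\rangle=\sum_k\langle w_{1k}\rangle\,\mathbb E(K^2)_{kk},$$

with $k,l\ge2$. Distinct summands of $\Sigma_3$ are uncorrelated. Moments of $w_{1k}$ and $\bar w_{1k}$ are obtained by applying $\Delta_{1k}^{1/2}\partial_\kappa^a\partial_{\tilde\kappa}^b$ to $\Delta_{1k}^{-1/2}$. Hence $G_j$ is the sum of a term that depends only on the diagonal parameters and the conics, and of

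$$T_j=\frac12\sum_{\substack{k<l\\k,l\ne j}}\big\langle\kappa^2\omega\,\tau_{jkl}^2+2\kappa\tilde\kappa\,\tau_{jkl}\bar\tau_{jkl}+\tilde\kappa^2\omega^{-1}\bar\tau_{jkl}^2\big\rangle.\tag{10}$$

We can now prove Theorem 1(a). Let $Q$ and $Q'$ be generic with the same $R_1$, so that $\nu_z=\nu_z'$. By (8), $q_j(z)$ is a singular point of $\nu_z$ for an open set of $z$, and hence a critical value of $Q'$. Lemma 1, applied to $Q'$, shows that $q_j$ is one of the $q_k'$. After a permutation,

$$q_j=q_j'\quad\text{and}\quad G_j=G_j'\qquad\text{for all }j.$$

We show next that the conics agree. As $\omega$ varies, the point used in $G_j$ covers twice the line

$$L_j:=(\kappa-b_j)(\tilde\kappa-b_j)-a_j^2=0$$

in the plane of the conics. Call an intersection of $L_j$ with a conic $\Delta_{jk}$ a *mark*. Each conic has two marks on $L_j$ and two on $L_k$. By genericity the marks are distinct and transversal, with $\kappa\ne\tilde\kappa$ and $\kappa\tilde\kappa\ne0$. Each corresponds to a pair $\omega,1/\omega$, of which we choose one.

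At a mark, only the terms of (9) that are quadratic in $(w_{jk},\bar w_{jk})$ can have a double pole. Its coefficient is $\frac34\mathcal B(\mathbf n)$, where

$$\mathbf n=\frac{(\partial_\kappa\Delta_{jk},\ \partial_{\tilde\kappa}\Delta_{jk})}{d\Delta_{jk}/d\omega}$$

and $\mathcal B$ is the quadratic form

$$\mathcal B(X,\tilde X)=\frac\omega2\big(\kappa^2\,\mathbb EH_{kk}^2-b_j\big)X^2+\big(\kappa\tilde\kappa\,\mathbb E|H_{kk}|^2-a_j\big)X\tilde X+\frac1{2\omega}\big(\tilde\kappa^2\,\mathbb EH_{kk}^2-b_j\big)\tilde X^2.\tag{11}$$

The vector $\mathbf n$ records the tangent to the conic. For given $\omega$, it lies on a fixed affine line with direction $\mathbf d=(\omega^{-1},\omega)$. Moreover $\mathcal B(\mathbf d)\neq0$, because $\mathbb E|H_{kk}|^2$ is transcendental over the other quantities in (11).

Let $F_0$ be the algebraic closure of the field generated by the diagonal parameters. Over $F_0$, the two numbers $\omega$ and $\mathcal B(\mathbf n)$ are algebraically equivalent to the mark together with its tangent. Two points with their tangents leave a pencil of conics, so two marks on one conic carry four algebraically independent numbers. Three marks on one conic carry at most five.

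In particular no double pole vanishes, so $G_j$ reveals all the marks on $L_j$. Also, the six numbers of three marks are algebraically dependent over $F_0$ exactly when these marks belong to one conic. This criterion is the same for $Q$ and $Q'$. Hence $\Delta_{jk}'$ has the same four marks as $\Delta_{jk}$, and

$$\Delta'_{jk}\propto\Delta_{jk}+tL_jL_k\qquad\text{for some }t.$$

At a mark on $L_j$ this changes $\mathbf n$ to $\mathbf n+t\gamma\mathbf d$, where $\gamma=a_jL_k/(d\Delta_{jk}/d\omega)\ne0$. If $t\ne0$, equality of the double poles forces

$$t=-\frac{2\mathcal B(\mathbf n,\mathbf d)}{\gamma\,\mathcal B(\mathbf d)}$$

at both marks on $L_j$, where $\mathcal B(\cdot,\cdot)$ is the polarized form. Equality of these two values is an algebraic condition on $\Delta_{jk}$ over $F_0$.

The condition is nontrivial. Adding $L_jL$ to $\Delta_{jk}$, with $L$ an affine function, keeps both marks and shifts the two values by $-2L/L_k$, and the two shifts can be chosen independently. A generic conic therefore violates the condition. Thus $t=0$, so $\Delta_{jk}'=\Delta_{jk}$. Consequently $T_j=T_j'$ for every $j$.

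It remains to separate the summands of (10). The point is that the $T_j$ with $j\geq2$ do not involve $q_1$, yet they fix the remaining parameters up to finitely many choices.

Normalize both ensembles. Let $F$ be the algebraic closure of the field generated by the coefficients of the conics and of $q_2,\dots,q_N$. For $k<l$ put $g_{kl}=1/y_{kl;1}$ and $g_{lk}=1/g_{kl}$, and write $H_{kl}=g_{kl}^{1/2}\hat H_{kl}$ for $k\ne l$. By Lemma 2(i), the parameters of the $\hat H_{kl}$ lie in $F$. We have $g_{1k}=1$, while $a_1$, $b_1$ and the $g_{kl}$ with $2\le k<l$ are algebraically independent over $F$.

For $2\le j<k$, let $r_{jk}$ be the residue of $T_j$ at one mark of $\Delta_{jk}$ on $L_j$. With $g_{jkl}=g_{jk}g_{kl}g_{lj}$,

$$r_{jk}=\sum_{l\ne j,k}\big(U_l\,g_{jkl}+V_l+V_l'\,g_{jkl}^{-1}\big),\qquad U_l,V_l,V_l'\in F.\tag{12}$$

We claim that $U_1\ne0$. It is a linear combination of $\mathbb E\hat H_{k1}^2$ and $\mathbb E|\hat H_{k1}|^2$, whose ratio is transcendental over the two coefficients. The coefficient of the second is

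$$\kappa\tilde\kappa\,\big\langle|\hat H_{1j}|^2\big\rangle\,\mathrm{Res}\big\langle|\hat H_{jk}|^2\big\rangle .$$

The rational function $\langle|\hat H_{1j}|^2\rangle$ is positive at the origin, and the mark is a generic point of the plane over the parameters of the pair $\{1,j\}$. So this factor is nonzero. At the mark the adjugate of $\mathsf M$ is symmetric of rank at most one. Hence the square of the residue is a nonzero multiple of $n_{jk}(\kappa)n_{jk}(\tilde\kappa)$. This is nonzero because the mark is a generic point of the conic. The claim follows.

Give $g_{kl}$ the weight $1+l-k$ for $2\le k<l$. Then $g_{jkl}$ has weight $\pm1$ when $l\ge2$, whereas $g_{jk1}=g_{jk}$ has weight at least 2. The leading term of $r_{jk}$ is therefore $U_1g_{jk}$. It follows that the $r_{jk}$ are algebraically independent over $F$, and so the $g_{kl}$ are algebraic over $F(r)$.

The same holds for $Q'$, with the same $F$ and $r$. Thus the off-diagonal parameters of both ensembles lie in the algebraic closure of $F(r)$, over which $a_1,b_1$ are algebraically independent. The equality $T_1=T_1'$ must then hold identically in $(a_1,b_1,\omega)$, and so identically in $(\kappa,\tilde\kappa,\omega)$.

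Compare the coefficients of $\omega$ in (10). The cross term of $\tau_{1kl}^2$ is $2w_{1k}w_{kl}w_{1l}$, whose average depends only on the conics. With $W_{jkl}=n_{jk}(\tilde\kappa)\,n_{kl}(0)\,n_{lj}(\tilde\kappa)$, we obtain

$$\sum_{2\le k<l}\frac{W_{1kl}+W_{1lk}-W'_{1kl}-W'_{1lk}}{\Delta_{1k}\Delta_{1l}}=0.\tag{13}$$

The generic conics $\Delta_{1k}$ and $\Delta_{1l}$ meet in four points, none on a third conic, and these give eight distinct values of $\tilde\kappa$. Clear denominators in (13) and evaluate there. The numerator indexed by $k,l$ has degree at most four, so it vanishes identically.

By Lemma 2(ii), the product $W_{1kl}W_{1lk}$ is also the same for both ensembles. The $W$'s are invariant under diagonal similarity, and the index 1 was arbitrary. Hence

$$\{W'_{jkl},W'_{jlk}\}=\{W_{jkl},W_{jlk}\}\qquad\text{for all distinct }j,k,l.\tag{14}$$

By (14) and coprimality, each pair is either *direct*, with $n'_{jk}\propto n_{jk}$, or *reversed*, with $n'_{jk}\propto n_{kj}$. No pair is both, and two pairs sharing an index have the same type. After transposing if necessary, all pairs are direct.

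Write $n'_{jk}=\gamma_{jk}n_{jk}$ with $\gamma_{jk}$ real. Lemma 2(ii) and (14) give $\gamma_{jk}\gamma_{kj}=1$ and $\gamma_{jk}\gamma_{kl}\gamma_{lj}=1$. So $\gamma_{jk}=\Lambda_j^2/\Lambda_k^2$ with $\Lambda^2$ real. Conjugating the first ensemble by $\Lambda$ leaves the conics unchanged and makes all the $n_{jk}$ agree. By Lemma 2(iii) the ensembles then coincide. This proves (a).

For (b) and (c), let $\mathcal P_0\subset\mathbb R^D$ be the open convex set of normalized ensembles. Each equivalence class meets it in a finite set. Consider the maps $Q\mapsto(R_1(\zeta_1),\dots,R_1(\zeta_n))$ for all finite lists of points $\zeta_i$, and let $\rho$ be their largest rank on $\mathcal P_0$.

If $\rho<D$, the constant rank theorem foliates an open set by leaves of positive dimension on which the whole function $R_1$ is constant. By Fubini's theorem some leaf contains infinitely many generic points, contradicting (a). So $\rho=D$, and some such analytic map $f:\mathcal P_0\to\mathbb R^D$ has nonzero Jacobian almost everywhere.

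The set $\mathcal N$ of non-generic points is null. Hence so are $f(\mathcal N)$ and $f^{-1}(f(\mathcal N))$. If $Q$ lies outside the last set, then $Q$ and every ensemble with the same $R_1$ are generic. Since $R_1$ is analytic in $z$, part (b) follows from (a).

For (c), a fixed diagonal similarity makes the given open set meet $\mathcal P_0$. The intersection contains a ball on which $f$ is injective. The given continuous map into $\mathbb R^m$ is injective on that ball, so $m\ge D$ by invariance of domain. Theorem 1 is proved. ∎

The much-studied case of independent circular entries is a null subset of $\mathcal P$, and needs a separate argument. Here $x_{jk;s}=0$ and $y_{jk;1}=y_{jk;2}=1/S_{jk}$, where $S_{jk}=\mathbb E|H_{jk}|^2>0$. We now use the joint law of the eigenvalues, and the exceptional set is explicit. Define

$$\phi_{jkl}=\log\frac{S_{jk}S_{kl}S_{lj}}{S_{kj}S_{lk}S_{jl}}.$$

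**Theorem 2.** *Let $N\ge3$, and suppose the $S_{jj}$ are distinct. Then only finitely many equivalence classes of positive profiles have the same joint eigenvalue law as $S$. There is only one if, in addition, the numbers $|\phi_{jkl}|$, $j<k<l$, are nonzero and distinct. On any nonempty open set of positive profiles, the least number of continuous parameters describing the joint law is $N^2-N+1$.*

*Proof.* Put $d_j=S_{jj}$. Weighting the joint law by $e^{2t\,\mathrm{Re\,tr}H}$ gives the law of the spectrum of $t\,\mathrm{diag}(d)+H$. Letting $t\to\infty$ recovers the $d_j$, which we take in increasing order.

Order the eigenvalues $\lambda_j$ by real part, and put $\xi_j=\lambda_j-td_j$ and $\delta_j=td_j+H_{jj}$. For $\|H\|\le\varepsilon t$ with $\varepsilon$ small, there is a convergent expansion

$$\xi_j=H_{jj}+\sum_{k\ne j}\frac{w_{jk}}{\delta_j-\delta_k}+\sum_{\substack{k<l\\k,l\ne j}}\frac{\tau_{jkl}}{(\delta_j-\delta_k)(\delta_j-\delta_l)}+\cdots.$$

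The omitted terms have degree at least four in the off-diagonal entries. The part of total degree $n$ in $H$ carries the factor $t^{1-n}$. The complementary event has probability $O(e^{-ct^2})$, and $|\xi_j|\le C(t+\|H\|)$ always. So moments may be expanded term by term, and distinct monomials in the entries are orthogonal.

For $j\ne k$, the coefficient of $t^{-2}$ in $\mathbb E\,\xi_j\bar\xi_k$ is $-S_{jk}S_{kj}/(d_j-d_k)^2$. This recovers $S_{jk}S_{kj}$.

For distinct $j,k,l$, the coefficient of $t^{-5}$ in $\mathbb E\,\xi_j\xi_l\bar\xi_k$ pairs monomials of degree four. Products of diagonal entries and $w$'s give known contributions. The only other monomials common to $\xi_j\xi_l$ and $\xi_k$ are $H_{ll}$ or $H_{jj}$ times one of the two terms of $\tau_{jkl}$. Together they contribute

$$\frac{(d_j-d_l)\,\mathbb E|\tau_{jkl}|^2}{(d_j-d_l)(d_j-d_k)^2(d_k-d_l)^2}=\frac{S_{jk}S_{kl}S_{lj}+S_{kj}S_{lk}S_{jl}}{(d_j-d_k)^2(d_k-d_l)^2}.$$

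This recovers $|\phi_{jkl}|$. The $S_{jj}$, the products $S_{jk}S_{kj}$ and the signed $\phi_{jkl}$ determine $S$ up to diagonal similarity. The first assertion follows.

On the four oriented faces of a tetrahedron, the $\phi$'s sum to zero for every profile. So the faces on which two profiles with the same law differ in sign have zero sum. Under the additional hypothesis, these are all four faces or none. Thus the signs agree everywhere or are opposite everywhere, and transposition reverses them all. This proves the second assertion.

Profiles modulo diagonal similarity have $N^2-N+1$ coordinates. The hypotheses hold on an open dense set, where the joint law is locally injective in these coordinates. Invariance of domain gives the last assertion. ∎

Some exceptions are unavoidable in both theorems. Take $N\ge4$, distinct $S_{jj}$, $S_{12}=2$, $S_{34}=3$, and all other off-diagonal variances equal to 1. Let $S'$ be obtained by exchanging $S_{12}$ and $S_{21}$.

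Conjugation by $U(2)\oplus 1$ preserves the law of the entries outside the upper left $2\times2$ corner. Every $2\times2$ matrix is unitarily similar to its transpose. Conditioning on the corner therefore shows that $S$ and $S'$ have the same joint eigenvalue law. They are not equivalent: the distinct diagonal excludes permutations, and $\phi_{123}$ changes sign while $\phi_{134}$ does not. So "almost every" cannot be replaced by "every" in Theorem 1(b).

These are exact statements at finite $N$. They are compatible with universality as $N\to\infty$, where, for example, suitably bounded doubly stochastic profiles all give the circular law [11]. They are also compatible with an evolution equation along a curve in parameter space. In that case the initial condition must carry the other $D-1$ parameters. We have not treated real matrices, and we make no claim about the stability of the reconstruction.

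In summary, for $N\ge3$ the mean density of the family (1) depends on exactly $3N^2-2N+1$ parameters, and for almost every ensemble it determines the whole ensemble up to equivalence. A complexity-parameter description of this family can therefore be exact only if it retains that many parameters.

---

[1] Y. V. Fyodorov and H.-J. Sommers, J. Math. Phys. **38**, 1918 (1997); H.-J. Sommers, A. Crisanti, H. Sompolinsky and Y. Stein, Phys. Rev. Lett. **60**, 1895 (1988); N. Hatano and D. R. Nelson, Phys. Rev. Lett. **77**, 570 (1996).

[2] P. Shukla, *Non-Hermiticity and Universality*, arXiv preprint (May 2001); see also Phys. Rev. Lett. **87**, 194102 (2001).

[3] M. G. Ansari and P. Shukla, arXiv:2301.08850 and arXiv:2312.08203; R. Dutta and P. Shukla, arXiv:2507.21002.

[4] T. Hayase, *Identifiability of parametric random matrix models*, arXiv:1812.10678.

[5] R. Fukushima, A. Tanida and K. Yano, *Non-Markov property of certain eigenvalue processes analogous to Dyson's model*, arXiv:0908.4481.

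[6] R. Loewy, *Principal minors and diagonal similarity of matrices*, Linear Algebra Appl. **78**, 23 (1986).

[7] Y. V. Fyodorov, *Kac-Rice inspired approach to non-Hermitian random matrices*, arXiv:2506.21058.

[8] V. Guillemin and A. Uribe, *Some inverse spectral results for semi-classical Schrödinger operators*, Math. Res. Lett. **14**, 623 (2007).

[9] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry* (Springer, 1998).

[10] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed. (Springer, 1990).

[11] N. Cook, W. Hachem, J. Najim and D. Renfrew, *Non-Hermitian random matrices with a variance profile (I)*, Electron. J. Probab. **23** (2018).
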